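\documentclass[letterpaper,11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{The Net Effect of Algorithmic Recourse on Applicants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{titlepage}
\maketitle
Algorithmic recourse gives some rejected applicants a route to acceptance, but it also leads a decision-maker to impose requirements on applicants she would otherwise accept. Which effect is larger? We study a single decision-maker with commitment. Her recourse offers are arbitrary, except that profitable applicants complete them at least as often as unprofitable ones and completion does not lower an applicant's value. Suppose her posterior odds are regular in the sense of Myerson, and she would approve a share $\alpha$ of applicants without recourse. Then voluntary recourse displaces at least $\alpha$ outright approvals for each approval it grants. It therefore cannot raise aggregate applicant welfare if those who complete it keep, net of costs, at most a share $\alpha$ of the value of acceptance. In the model of Olckers and Walsh, under their assumptions, it strictly lowers that welfare whenever $\alpha\ge 1/2$. For mandates that restrict the set of offers but leave the decision-maker no worse off than without recourse, the displacement constant falls to $\alpha(1-\alpha+\alpha\ln\alpha)/(1-\alpha)^2$. Both constants are best possible.
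\end{titlepage}

\section{Introduction}

Recourse programs are judged by their success stories. A lender tells a rejected applicant what to change, the applicant makes the change, and the lender approves him. Apple, for example, has reported over 200,000 approvals through its ``Path to Apple Card'' \citep[see][]{ow}. How many approvals does such a program add? Are applicants better off because it exists?

\citet{ow} show why the answer is not obvious. In their screening model, recourse improves applicants and sorts them, so the principal uses it on both sides of her old acceptance cutoff. Applicants just below the cutoff gain, and applicants just above it lose. Their analysis signs the effect at each score but does not sign the total. They close by asking how recourse mandates should be evaluated once firms respond to them.

We determine when the gains can outweigh the losses, both for voluntary recourse and for mandates. One might expect the answer to depend on the productivity of recourse, its power to screen, and the way requirements are tailored to scores. We find sharp bounds that depend on none of these. They involve two numbers. The \emph{approval rate} $\alpha$ is the share of applicants who would be accepted without recourse. The \emph{retention rate} $\kappa$ bounds the share of the value of acceptance that a completer keeps, on average, after paying for recourse.

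The model has one principal, who commits to her decisions. She may use any collection of offers, provided that completion weakly favors profitable applicants and does not reduce their value. We assume that her posterior odds are regular in the sense of \citet{myerson}. This holds if the posterior has a log-concave density. It also holds, at every prior, for equal-variance normal scores whose area under the ROC curve is at most $0.79$.

Our main result is that voluntary recourse displaces at least $\alpha$ outright acceptances for each acceptance it grants. At a lender that would otherwise approve 80 percent of applicants, the net increase in approvals is at most one fifth of the number of success stories. Yet all completers bear the cost of recourse, so applicants as a group cannot gain unless $\kappa>\alpha$. In the Olckers--Walsh model, under their two assumptions, one can take $\kappa=1/2$. With regular odds, recourse then strictly lowers applicant welfare whenever at least half of the applicants would have been approved without it. Capping requirements or subsidizing the principal does not weaken the bound. We reach this result, and its counterpart for mandates, in four steps.

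First, we show that an optimal voluntary policy accepts no more applicants than a lottery over acceptance cutoffs whose mean is at least the old cutoff. Productivity cannot lower this mean.

We then use the lottery to bound displacement. A slightly stronger form of the bound holds for all payoffs and all voluntary sets of offers if and only if the odds are regular.

Next, we let a regulator restrict the set of offers, for instance by prohibiting rejection and capping requirements. If the principal earns at least her no-recourse profit, each acceptance through recourse still displaces at least
\begin{equation}\label{eq:psi}
\psi(\alpha)\equiv\frac{\alpha\,(1-\alpha+\alpha\ln\alpha)}{(1-\alpha)^2}\in\left(\frac{\alpha}{2},\,\alpha\right)
\end{equation}
outright acceptances. Both constants are exact thresholds. Voluntary recourse benefits applicants in some regular market if and only if $\kappa>\alpha$. A mandate benefits them in some regular market, while preserving the no-recourse profit, if and only if $\kappa>\psi(\alpha)$.

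Finally, we consider a different instrument. Under the Olckers--Walsh assumptions, requiring the principal to maintain her rate of outright acceptance removes all of the harm and keeps all of the gains. This remedy uses knowledge of the no-recourse benchmark, and we give a sense in which such knowledge is necessary.

\paragraph{Related literature} Our starting point is \citet{ow}. We take from them the two-type environment, the no-recourse benchmark, and the observation that recourse can replace acceptance. We add the aggregate comparison and the analysis of mandates.

The closest aggregate result that we know is due to \citet{fokkema}, who study how recourse affects classification error. They show that a decision-maker may shift her classifier so as to undo recourse, leaving users with costs and unchanged decisions. That argument assumes deterministic take-up and a family of classifiers that is invariant under recourse. Here take-up depends on private information, so recourse does change who is accepted, and we bound the size of the change. \citet{milli} study the burden that a tougher classifier places on strategic applicants, and \citet{chen} study the decision to withhold recourse when it invites manipulation. In \citet{fonseca} and \citet{jabbari}, recourse raises the bar because the number of places is fixed. Our principal has no capacity constraint.

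We also relate to work on whether costly screening benefits those who are screened \citep{hartline,condorelli,bulow}. The answer there turns on the distribution of the agents' private values. Our shape condition concerns the principal's information. The applicant's private costs enter the bounds only through $\kappa$.

Finally, several of our tools are standard. Writing a convex value function as a mixture of cutoff rules goes back to \citet{myerson} in mechanism design and to \citet{schervish} in forecast evaluation. \citet{ewerhart} discusses equivalent forms of regularity. The fact that a log-concave posterior has regular odds is a form of the one-dimensional cross-ratio inequality of \citet{lovasz}; we include a direct proof.

\section{Model}\label{sec:model}

\paragraph{Players and actions} An applicant has type $\theta\in\{H,L\}$, where $H$ is profitable for the principal and $L$ is not. The principal either accepts him outright or makes an \emph{offer}. An offer is a procedure that may end in acceptance. We describe it by its consequences once the applicant has responded:
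\[
\omega=(q_H,q_L,g_H,g_L,B_H,B_L).
\]
For type $\theta$, the probability of acceptance is $q_\theta$, the expected value that the procedure adds for the principal is $g_\theta$, and the applicant's expected payoff is $B_\theta$. Acceptance is worth $v>0$ to the applicant. Every offer satisfies
\begin{equation}\label{eq:offer}
0\le q_L\le q_H\le 1,\qquad g_\theta\ge 0,\qquad 0\le B_\theta\le vq_\theta .
\end{equation}
\emph{Rejection} is the offer whose six coordinates are zero.

A \emph{regime} is a nonempty compact set $\Omega$ of offers: those that are both feasible and legal. Outright acceptance is always allowed. The regime is \emph{voluntary} if it contains rejection. It has \emph{retention at most} $\kappa\in(0,1]$ if $B_\theta\le\kappa vq_\theta$ for both types and every offer.

\paragraph{Information} The principal sees a score and forms the posterior $p\in(0,1)$ that the type is $H$. Given the type, the consequences of an offer do not depend on the score. We work with the posterior odds $t\equiv p/(1-p)$ and assume that their distribution has no atoms. For $\tau\ge0$, let
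\[
S(\tau)\equiv\Pr(t>\tau),\qquad F(\tau)\equiv 1-S(\tau).
\]

\paragraph{Payoffs} Accepting type $H$ earns the principal $a_H>0$, and accepting type $L$ costs her $a_L>0$. Her expected payoffs are
\begin{align*}
\text{Accept:}\quad & U^A(p)=pa_H-(1-p)a_L,\\
\text{Offer $\omega$:}\quad & U^O(p,\omega)=p(a_Hq_H+g_H)+(1-p)(-a_Lq_L+g_L).
\end{align*}
Without recourse, she accepts when $t\ge t^A\equiv a_L/a_H$ and rejects otherwise. The approval rate is $\alpha\equiv S(t^A)$, and we assume $0<\alpha<1$. In this benchmark her expected profit is $\Pi^0\equiv\E\max\{U^A(p),0\}$, and the applicant's expected payoff is $W^0\equiv v\alpha$.

\paragraph{Timing} The regime is fixed first. The principal then commits to a measurable rule that selects a payoff-maximizing action at each posterior. She accepts outright whenever doing so is optimal and may break other ties in any way. The type and score are then drawn, and the rule is carried out.

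\paragraph{Outcomes} Let $A$ be the probability of outright acceptance, $Q$ the probability of acceptance through an offer, and $M$ the probability that the principal's action is not rejection. We call
\[
D\equiv\alpha-A
\]
the \emph{displacement} of outright acceptances. The net change in acceptances is $Q-D$. Let $\Pi$ be expected profit, and let \emph{applicant welfare} $W$ be the applicant's ex ante expected payoff. If retention is at most $\kappa$, then
\begin{equation}\label{eq:accounting}
W-W^0\le v(\kappa Q-D).
\end{equation}

\subsection{Connection to the Olckers--Walsh model}

In \citet{ow}, an offer is a requirement $r\in[\underline r,\bar r]$, with $\underline r>0$. Completion adds $\delta r>0$ to the principal's payoff and costs the applicant $K_\theta(r)+\varepsilon$. The functions $K_H\le K_L$ are nonnegative, differentiable, increasing, and convex, and $\varepsilon$ is uniform on $[0,\bar\varepsilon]$. Their two assumptions are that $\delta\bar r<a_L$ and $K_L(\bar r)<v$, and that $q_H(r)(a_H+\delta r)\le a_H$ for every $r$. By the \emph{Olckers--Walsh model} we always mean this model with both assumptions.

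The assumptions give $0<q_L\le q_H<1$, so
\begin{equation}\label{eq:ow}
q_\theta=\frac{v-K_\theta(r)}{\bar\varepsilon},\qquad g_\theta=\delta r\,q_\theta,\qquad B_\theta=\frac{v-K_\theta(r)}{2}\,q_\theta .
\end{equation}
These offers, together with rejection, form a voluntary regime with retention at most $1/2$. Their Proposition~2 shows that the principal offers recourse on an interval of odds that contains $t^A$ in its interior.

Our regimes allow more. Requirements can have many dimensions or several rounds, shocks can have any distribution, and productivity can depend on the type, as long as \eqref{eq:offer} holds. A better algorithm for finding actionable recommendations \citep{ustun} adds offers. A ceiling on stringency deletes offers. A subsidy to the principal raises $g_H$ and $g_L$. A right to recourse deletes rejection.

\section{Recourse as a lottery over cutoffs}

The optimal offer can vary with the score in complicated ways, and we do not solve for it. Instead, we compare the principal with one who has no recourse but draws her acceptance cutoff at random. Define
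\[
I(\tau)\equiv\E\big[(1-p)(\tau-t)^+\big].
\]

\begin{proposition}[Lottery over cutoffs]\label{prop:lottery}
Fix a regime with $A>0$. The principal accepts outright exactly when $t\ge\bar t$, for some finite $\bar t$. There is a random cutoff $T\in[0,\bar t\,]$ with the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $A+Q\le\E S(T)$. The inequality is strict if offers with $g_H>0$ are made with positive probability.
\item $\Pi-\Pi^0=a_H\big[\E I(T)-I(t^A)\big]$.
\item If the regime is voluntary, then $\E T\ge t^A$, and $S(T)\le M$ almost surely.
\end{enumerate}
\end{proposition}

By parts (a) and (c), voluntary recourse gives no more access than a noisy cutoff that is, on average, at least as strict as the old one. Productive recourse might be expected to lower the average cutoff, since it makes weak applicants worth accepting. But an offer that is profitable far below $t^A$ is also attractive above $t^A$. The more often it is completed, the further up the score scale it beats outright acceptance.

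If the odds are uniformly distributed over an interval containing $t^A$ and the range of $T$, then $\E S(T)\le\alpha$ and recourse adds no acceptances at all. A net increase requires scores to be denser below the cutoff than above it. The following condition limits that imbalance.

\begin{assumption}[Regular odds]\label{ass:regular}
The function $1/S$ is convex on $\{\tau\ge0:S(\tau)>0\}$.
\end{assumption}

When the odds have a positive differentiable density $f$, this says that the virtual value $\tau-S(\tau)/f(\tau)$ is nondecreasing. The assumption restricts only the scores. Appendix~\ref{app:regular} verifies it for the two families named in the introduction, and Appendix~\ref{app:irregular} treats voluntary recourse without it.

\section{The net effect of voluntary recourse}

How many outright acceptances must be given up when a share $Q$ of applicants is accepted through recourse?

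\begin{proposition}[Displacement]\label{prop:displacement}
Fix the distribution of the odds. The following statements are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Assumption~\ref{ass:regular} holds.
\item For all $a_H,a_L>0$ with $0<\alpha<1$, every voluntary regime satisfies $MD\ge\alpha Q$.
\end{enumerate}
In particular, under Assumption~\ref{ass:regular}, every voluntary regime satisfies
\begin{equation}\label{eq:main}
D\ge\alpha Q,
\end{equation}
and $W-W^0\le v(\kappa-\alpha)Q$ if retention is at most $\kappa$.
\end{proposition}

Inequality~\eqref{eq:main} caps the net increase in acceptances at $(1-\alpha)Q$. The factor $M$ in (ii) shows that displacement per completer must be higher still when many applicants are rejected without an offer.

The inequality is also useful when the benchmark is unobserved. It can be rewritten as $\alpha(1-Q)\ge A$. An auditor can set aside everyone accepted through recourse and compute the acceptance rate among the remaining applicants. Under regularity, that rate is a lower bound on $\alpha$. If it reaches $\kappa$, the program has not benefited applicants as a group. The test requires no estimate of the principal's payoffs or of the productivity of recourse.

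In the Olckers--Walsh model, costs need not be estimated either.

\begin{proposition}[Majority approval]\label{prop:majority}
In the Olckers--Walsh model, suppose Assumption~\ref{ass:regular} holds and $\alpha\ge1/2$. Then $W<W^0$.
\end{proposition}

The proposition covers all productivities, cost functions, and ranges of requirements that the model admits. In such a market, no ceiling on stringency serves applicants as well as removing the program. Nor does any reduction in costs that stays within the model. The reason is that the principal responds to easier offers by extending them to applicants she used to accept.

\section{Mandatory recourse}

\citet{venkat} give ethical reasons to make recourse available to everyone. Can a mandate succeed where voluntary recourse fails? We model a mandate as an arbitrary regime. The regulator may remove rejection and any other offers, but she cannot condition the list on the score. The principal remains free to change whom she accepts and which permitted offer each applicant receives.

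Some limit on the principal's losses is needed, since otherwise the regulator could simply force acceptance. We require $\Pi\ge\Pi^0$. The regulator may thus spend the principal's entire gain from recourse on unprofitable offers.

\begin{proposition}[Displacement under a mandate]\label{prop:mandate}
Suppose Assumption~\ref{ass:regular} holds. Every regime with $\Pi\ge\Pi^0$ satisfies
\[
D\ge\psi(\alpha)\,Q,
\]
and $W-W^0\le v(\kappa-\psi(\alpha))Q$ if retention is at most $\kappa$. The function $\psi$ in \eqref{eq:psi} is increasing, satisfies $\alpha/2<\psi(\alpha)<\alpha$, and tends to $1/2$ as $\alpha\to1$.
\end{proposition}

For intuition, suppose the odds are spread evenly over a narrow range and there is one rarely completed offer. The principal volunteers it to every rejected applicant only if its productivity covers her loss on the worst of them. Under a mandate, productivity need only cover her loss on the average rejected applicant, which is half as large. Displacement is proportional to productivity, so it can fall by half. It cannot vanish, because the gain that pays for the mandate also tempts the principal to withhold outright acceptance.

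Neither constant can be improved at any approval rate.

\begin{proposition}[Exact thresholds]\label{prop:thresholds}
Fix $a_H,a_L,v>0$, $\alpha\in(0,1)$, and $\kappa\in(0,1]$. Consider all pairs consisting of a regular distribution of odds with approval rate $\alpha$ and a regime with retention at most $\kappa$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Some pair with a voluntary regime has $W>W^0$ if and only if $\kappa>\alpha$.
\item Some pair has $W>W^0$ and $\Pi\ge\Pi^0$ if and only if $\kappa>\psi(\alpha)$.
\end{enumerate}
When such pairs exist, one can be chosen with a single recourse offer and with $\Pi>\Pi^0$. If also $\kappa\le1/2$, it can be chosen within the Olckers--Walsh model, with rejection prohibited in case \textup{(b)}.
\end{proposition}

There are therefore three ranges of retention. Up to $\psi(\alpha)$, applicants can gain only if the principal does worse than without recourse. Above $\psi(\alpha)$ and up to $\alpha$, both sides can gain in some markets, but only if rejection is prohibited. Above $\alpha$, both can gain without compulsion. The two thresholds are $0.31$ and $0.5$ when $\alpha=0.5$, and $0.43$ and $0.8$ when $\alpha=0.8$. The positive statements concern existence, and our examples use scores concentrated near the cutoff. A given market may admit no gain even above the thresholds.

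These limits apply to regulation of the offers. A regulator can instead constrain the number of outright acceptances. The next two results do not use Assumption~\ref{ass:regular}.

\begin{proposition}[Acceptance floor]\label{prop:floor}
Consider a voluntary regime in which every offer has $q_L<1$ and $a_Hq_H+g_H\le a_H$, as in the Olckers--Walsh model. Suppose the principal maximizes expected profit subject to $A\ge\alpha$. Then, almost surely, she accepts outright exactly when $t\ge t^A$ and otherwise makes an offer that is optimal without the constraint. Relative to the no-recourse benchmark, almost no applicant loses, and $\Pi\ge\Pi^0$.
\end{proposition}

To enforce the floor, the regulator need not observe scores, costs, or productivity. She does need to know $\alpha$. Could a more elaborate scheme induce the principal to reveal her benchmark? Define a \emph{regulation} as any set of permitted decision rules together with a nonnegative fine for each rule, such that rejecting everyone is permitted and is not fined. This definition even allows the regulator to observe scores.

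\begin{proposition}[An unknown benchmark]\label{prop:unknown}
Fix $a_L$, the distribution of the odds, a voluntary regime, and a regulation, and let $a_H$ range over $(0,\infty)$. Suppose that at each $a_H$ the principal chooses a rule that maximizes profit net of fines, and that this rule accepts outright almost every applicant with $t\ge a_L/a_H$. Then $Q=0$ for almost every $a_H$.
\end{proposition}

A regulation that protects every benchmark acceptance, whatever the principal's standards, thus shuts recourse down.

\section{A linear-cost example}

We illustrate the results with the calibration of \citet{ow}: $a_H=1$, $a_L=1.5$, $v=5$, $\delta=0.15$, $K_H(r)=r$, $K_L(r)=1.2r$, $\bar\varepsilon=10$, and $r\in[0.5,2.8]$. They show that the principal offers recourse at posteriors between $0.362$ and $0.661$, with requirement
\[
r^*(p)=\min\left\{2.8,\ \frac{2.55-2.8p}{0.36-0.06p}\right\}\ge 2.18 .
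\]
By \eqref{eq:ow}, the offers she uses have retention at most $0.282$. Deleting unused offers changes nothing. Proposition~\ref{prop:displacement} therefore shows that applicants cannot gain under any regular score distribution whose approval rate is at least $0.282$.

Table~\ref{tab:example} takes the posterior to be uniform on $(0,1)$. Then $1/S(\tau)=1+\tau$, so the odds are regular, and $\alpha=0.4$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
& Outright, $A$ & Through recourse, $Q$ & Welfare, $W$ & Profit, $\Pi$\\
\midrule
No recourse & 0.400 & 0 & 2.00 & 0.200\\
Voluntary recourse & 0.339 & 0.060 & 1.76 & 0.217\\
Rejection prohibited & 0.339 & 0.123 & 1.81 & 0.185\\
Acceptance floor & 0.400 & 0.046 & 2.04 & 0.214\\
\bottomrule
\end{tabular}
\caption{Outcomes in the linear-cost example with a uniform posterior.}
\label{tab:example}
\end{table}

The voluntary program accepts six percent of all applicants, yet total acceptances do not rise and applicant welfare falls by twelve percent. Prohibiting rejection doubles the number of success stories and leaves both sides worse off than without recourse. The acceptance floor produces the fewest success stories of the three programs, and it is the only one that benefits both sides.

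\section{Conclusion}

Counting the applicants who complete recourse overstates what a program does for them. With regular odds, a voluntary program displaces at least $\alpha$ outright acceptances per completer. A mandate that preserves the no-recourse profit displaces at least $\psi(\alpha)$. Comparing these numbers with the share of value that completers keep determines whether a net gain is possible.

The results suggest that the case for voluntary recourse is strongest where approvals are rare. Where approvals are common, an evaluation should track outright acceptances, and a regulator may do more by protecting them than by prescribing offers.

Our welfare measure weights all applicants equally and assigns no separate value to having a route to acceptance. The model also has a single principal with commitment, and it holds the applicant pool fixed. A natural next question is how the bounds change when the prospect of recourse affects who applies and how they prepare.

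\begin{thebibliography}{99}

\bibitem[Bulow and Klemperer(2012)]{bulow}
Bulow, J., and P. Klemperer. 2012. ``Regulated Prices, Rent Seeking, and Consumer Surplus.'' \emph{Journal of Political Economy} 120 (1): 160--186.

\bibitem[Chen et~al.(2025)]{chen}
Chen, Y., A. Estornell, Y. Vorobeychik, and Y. Liu. 2025. ``To Give or Not to Give? The Impacts of Strategically Withheld Recourse.'' arXiv:2504.05891.

\bibitem[Condorelli(2012)]{condorelli}
Condorelli, D. 2012. ``What Money Can't Buy: Efficient Mechanism Design with Costly Signals.'' \emph{Games and Economic Behavior} 75 (2): 613--624.

\bibitem[Ewerhart(2013)]{ewerhart}
Ewerhart, C. 2013. ``Regular Type Distributions in Mechanism Design and $\rho$-Concavity.'' \emph{Economic Theory} 53 (3): 591--603.

\bibitem[Fokkema et~al.(2024)]{fokkema}
Fokkema, H., D. Garreau, and T. van Erven. 2024. ``The Risks of Recourse in Binary Classification.'' In \emph{Proceedings of AISTATS}. arXiv:2306.00497.

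\bibitem[Fonseca et~al.(2023)]{fonseca}
Fonseca, J., A. Bell, C. Abrate, F. Bonchi, and J. Stoyanovich. 2023. ``Setting the Right Expectations: Algorithmic Recourse Over Time.'' arXiv:2309.06969.

\bibitem[Hartline and Roughgarden(2008)]{hartline}
Hartline, J., and T. Roughgarden. 2008. ``Optimal Mechanism Design and Money Burning.'' In \emph{Proceedings of STOC}.

\bibitem[Jabbari(2026)]{jabbari}
Jabbari, S. 2026. ``Algorithmic Recourse Under Competition.'' arXiv:2609.39877.

\bibitem[Lov\'asz and Vempala(2007)]{lovasz}
Lov\'asz, L., and S. Vempala. 2007. ``The Geometry of Logconcave Functions and Sampling Algorithms.'' \emph{Random Structures \& Algorithms} 30 (3): 307--358.

\bibitem[Milli et~al.(2019)]{milli}
Milli, S., J. Miller, A. Dragan, and M. Hardt. 2019. ``The Social Cost of Strategic Classification.'' In \emph{Proceedings of FAT*}.

\bibitem[Myerson(1981)]{myerson}
Myerson, R. 1981. ``Optimal Auction Design.'' \emph{Mathematics of Operations Research} 6 (1): 58--73.

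\bibitem[Olckers and Walsh(2026)]{ow}
Olckers, M., and T. Walsh. 2026. ``Incentives to Offer Algorithmic Recourse.'' arXiv:2301.12884, version of September 2026.

\bibitem[Schervish(1989)]{schervish}
Schervish, M. 1989. ``A General Method for Comparing Probability Assessors.'' \emph{Annals of Statistics} 17 (4): 1856--1879.

\bibitem[Ustun et~al.(2019)]{ustun}
Ustun, B., A. Spangher, and Y. Liu. 2019. ``Actionable Recourse in Linear Classification.'' In \emph{Proceedings of FAT*}.

\bibitem[Venkatasubramanian and Alfano(2020)]{venkat}
Venkatasubramanian, S., and M. Alfano. 2020. ``The Philosophical Basis of Algorithmic Recourse.'' In \emph{Proceedings of FAT*}.

\end{thebibliography}

\appendix

\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:lottery}]
The gain from an offer relative to outright acceptance is
\begin{equation}\label{eq:line}
U^O(p,\omega)-U^A(p)=a_H(1-p)\big[c(\omega)-t\,d(\omega)\big],
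\end{equation}
where
\[
c(\omega)\equiv\frac{a_L(1-q_L)+g_L}{a_H}\ge0,\qquad d(\omega)\equiv1-q_H-\frac{g_H}{a_H}\le1 .
\]
Rejection has $(c,d)=(t^A,1)$. Outright acceptance fits the same formulas with $q_\theta=1$ and $g_\theta=0$, so it has $(c,d)=(0,0)$. Define
\[
\Delta(\tau)\equiv\max\Big\{0,\ \max_{\omega\in\Omega}\big[c(\omega)-\tau d(\omega)\big]\Big\}.
\]
This function is finite and convex on $\mathbb R$. The principal accepts outright at odds $t$ exactly when $\Delta(t)=0$.

We first construct the lottery. Since $A>0$, there is a $\tau_0>0$ with $\Delta(\tau_0)=0$. Hence $d(\omega)\ge c(\omega)/\tau_0\ge0$ for every offer. The slopes of $\Delta$ therefore lie in $[-1,0]$, and its zero set in $[0,\infty)$ is an interval $[\bar t,\infty)$. The right derivative $\Delta'_+$ is nondecreasing, right-continuous, and zero on that interval. We can thus define a random variable $T\in[0,\bar t\,]$, independent of $t$, by
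\[
\Pr(T>\tau)=-\Delta'_+(\tau)\qquad\text{for }\tau\ge0 .
\]
Integrating gives
\begin{equation}\label{eq:mixture}
\Delta(\tau)=\E(T-\tau)^+\qquad\text{for }\tau\ge0 .
\end{equation}

For (a), take $\tau>0$ at which $\Delta$ is differentiable. This excludes only countably many points. The line of the action chosen at $\tau$ supports $\Delta$ there, so that action has $d=\Pr(T>\tau)$. Consequently,
\[
q_L\le q_H=\Pr(T\le\tau)-\frac{g_H}{a_H}.
\]
Because the odds have no atoms, averaging over them yields $A+Q\le\Pr(T\le t)=\E S(T)$. The inequality is strict if $g_H>0$ with positive probability.

For (b), equations \eqref{eq:line} and \eqref{eq:mixture} give
\[
\Pi=\E U^A(p)+a_H\E\big[(1-p)(T-t)^+\big]=\E U^A(p)+a_H\E I(T).
\]
When rejection is the only offer, \eqref{eq:line} gives $\Pi^0=\E U^A(p)+a_HI(t^A)$. Subtracting proves the claim.

For (c), rejection is available, so $\E T=\Delta(0)\ge t^A$. If rejection is chosen at $\tau$, a line of slope $-1$ supports $\Delta$ there. Then $\Delta'_+=-1$ on $[0,\tau)$, so $T\ge\tau$ almost surely. Let $\underline t$ be the supremum of the odds at which rejection is chosen, or zero if it is never chosen. Then $T\ge\underline t$ almost surely, and $S(T)\le S(\underline t)\le M$.
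\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:displacement}]
Suppose (i) holds. If $A=0$, then $D=\alpha$, and (ii) follows from $Q\le M$. If $A>0$, take $T$ from Proposition~\ref{prop:lottery}. Since $A=S(\bar t)$, we have $A\le S(T)\le M$ almost surely. For $s\in[A,M]$, the inequality $(M-s)(s-A)\ge0$ is equivalent to $1/s\le(M+A-s)/(MA)$. Therefore
\begin{equation}\label{eq:chain}
\frac1\alpha\le\frac1{S(\E T)}\le\E\frac1{S(T)}\le\frac{M+A-\E S(T)}{MA}\le\frac{M-Q}{MA}.
\end{equation}
The first step uses $\E T\ge t^A$, the second is Jensen's inequality, and the last uses Proposition~\ref{prop:lottery}(a). Rearranging gives $M(\alpha-A)\ge\alpha Q$, which is (ii).

When $A>0$ we have $0<M\le1$, so \eqref{eq:main} follows. When $A=0$, it holds because $Q\le1$. The welfare bound then follows from \eqref{eq:accounting}.

For the converse, we use a particular offer. Given $0\le t_1<t^A<t_2$, let
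\begin{equation}\label{eq:tent}
q_H=q_L=x\equiv\frac{t_2-t^A}{t_2-t_1},\qquad g_H=0,\qquad g_L=x(a_L-a_Ht_1),\qquad B_\theta=\kappa vx,
\end{equation}
for any $\kappa\in(0,1]$. Let the regime consist of this offer and rejection. After division by $a_H(1-p)$, the offer pays $x(t-t_1)$ and acceptance pays $t-t^A$. The principal rejects below $t_1$, makes the offer on $(t_1,t_2)$, and accepts from $t_2$ on. Hence
\[
M=S(t_1),\qquad A=S(t_2),\qquad Q=x\big[S(t_1)-S(t_2)\big].
\]

Now suppose (ii) holds, and take $0\le t_1<t_2$ with $S(t_2)>0$. Any point of $(t_1,t_2)$ equals $t^A$ for suitable payoffs, and $t^A=xt_1+(1-x)t_2$. We must show that
\[
\frac1{S(t^A)}\le\frac{x}{S(t_1)}+\frac{1-x}{S(t_2)} .
\]
If $S(t^A)=1$, this is immediate. Otherwise $0<\alpha<1$, and it follows by dividing $MD\ge\alpha Q$ by $\alpha S(t_1)S(t_2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:majority}]
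Retention is at most $1/2$, so by \eqref{eq:accounting} it suffices to show that $D>\alpha Q$. If $A=0$, this holds because $D=\alpha$, and $q_H<1$ implies $Q<1$.

Suppose $A>0$. The function $1/S$ is convex and satisfies $1/S(0)=1<1/S(t^A)$, so it is strictly increasing just to the right of $t^A$. Every neighborhood of $t^A$ thus has positive probability. Recourse is offered on such a neighborhood \citep[Proposition~2]{ow}, and every recourse offer has $g_H=\delta rq_H>0$. By Proposition~\ref{prop:lottery}(a), the last step of \eqref{eq:chain} is strict. Hence $D\ge MD>\alpha Q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mandate}]
We first record some facts about the function
\[
J(y)\equiv y-\ln(1+y)=y^2\int_0^1\frac{u}{1+uy}\,du,\qquad J'(y)=\frac{y}{1+y}.
\]
For $y>0$, its elasticity $e(y)\equiv yJ'(y)/J(y)$ satisfies
\[
\frac1{e(y)}=\int_0^1\frac{u(1+y)}{1+uy}\,du .
\]
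For $u\in(0,1)$, the integrand is increasing in $y$ and lies strictly between $u$ and $1$. Thus $e$ is decreasing and $1<e<2$. With $y_0\equiv1/\alpha-1$,
\[
\psi(\alpha)=\frac{J(y_0)}{y_0^2}=\int_0^1\frac{u}{1+uy_0}\,du=\frac{\alpha}{e(y_0)} .
\]
These expressions give the stated properties of $\psi$.

If $A=0$, then $D=\alpha\ge\psi(\alpha)Q$. So suppose $A>0$, and take $T$ and $\bar t$ from Proposition~\ref{prop:lottery}. The condition $\Pi\ge\Pi^0$ reads $\E I(T)\ge I(t^A)$. We can write
\[
I(\tau)=\int_0^\tau w(s)F(s)\,ds,\qquad w(s)\equiv\E[1-p\mid t\le s],
\]
where we set $w(s)=1$ if $F(s)=0$. The function $w$ is positive and nonincreasing, because $1-p$ decreases in $t$. Since $F$ is continuous and $F(t^A)>0$, the nondecreasing function $I$ is strictly increasing near $t^A$. From $I(\bar t)\ge\E I(T)\ge I(t^A)$ we conclude that $\bar t\ge t^A$.

Next we replace $I$ by $J$. Let $y(\tau)\equiv1/S(\tau)-1$, so that $y(t^A)=y_0$ and $J'(y(\tau))=F(\tau)$. Put $z\equiv y(\bar t)=1/A-1\ge y_0$. The function $y$ is convex, nondecreasing, and finite somewhat beyond $\bar t$, so it is Lipschitz on $[0,\bar t\,]$. Its right derivative $\lambda$ at $t^A$ is positive, because $y(0)=0<y_0$. Set $k\equiv w(t^A)/\lambda>0$. For almost every $s\in[0,\bar t\,]$,
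\[
w(s)\ge w(t^A)\ge ky'(s)\quad\text{if }s<t^A,\qquad
w(s)\le w(t^A)\le ky'(s)\quad\text{if }s>t^A .
\]
Multiply by $F(s)$ and integrate between $t^A$ and $\tau$. On either side of $t^A$, we obtain
\[
I(\tau)-I(t^A)\le k\big[J(y(\tau))-J(y_0)\big]\qquad\text{for }\tau\in[0,\bar t\,].
\]
The profit condition therefore implies $\E J(y(T))\ge J(y_0)$.

We now bound the share of applicants who are not accepted. The ratio $J(y)/J'(y)=y/e(y)$ is increasing, and $J'(z)=1-A$. Hence $J(y(T))\le F(T)J(z)/(1-A)$, where both sides vanish if $y(T)=0$. Proposition~\ref{prop:lottery}(a) gives $\E F(T)\le1-A-Q$. It follows that
\[
\frac{J(y_0)}{J(z)}\le1-\frac{Q}{1-A}.
\]
On the other hand, $e$ is decreasing and $e(y_0)>1$, so
\[
\frac{J(y_0)}{J(z)}=\exp\left(-\int_{y_0}^z\frac{e(u)}{u}\,du\right)\ge\left(\frac{y_0}{z}\right)^{e(y_0)}\ge1-e(y_0)\left(1-\frac{y_0}{z}\right),
\]
where the last step is Bernoulli's inequality. Combining the two displays and using $1-A=z/(1+z)$ gives
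\[
Q\le e(y_0)\,\frac{z-y_0}{1+z}=e(y_0)\left(1-\frac A\alpha\right)=\frac{D}{\psi(\alpha)} .
\]
The welfare bound follows from \eqref{eq:accounting}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:thresholds}]
Necessity follows from Propositions~\ref{prop:displacement} and~\ref{prop:mandate}. For sufficiency, keep the notation $J$, $e$, and $y_0$ from the preceding proof.

Let $Y>0$ be a random variable with $\Pr(Y>y)=1/(1+y)$. Then $\E(y-Y)^+=J(y)$ for $y\ge0$. For $0<\eta<t^A/y_0$, let the odds be
\[
t=t^A+\eta(Y-y_0).
\]
The function $1/S(\tau)=\max\{1,\ 1+y_0+(\tau-t^A)/\eta\}$ is convex, and $S(t^A)=\alpha$. These odds come from a score with a strictly monotone likelihood ratio. Indeed, if $f$ is the density of $p$ and $\pi\equiv\E p$, take the prior to be $\pi$ and the score densities to be $pf(p)/\pi$ and $(1-p)f(p)/(1-\pi)$.

Measure the principal's payoffs in units of $\rho\equiv\eta a_H/(1+t^A)$. Given $q\in(0,1)$ and $\beta>0$, consider the offer with
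\[
q_\theta=q,\qquad g_\theta=q\beta\rho,\qquad B_\theta=\kappa vq\qquad\text{for both types}.
\]
For this offer, \eqref{eq:accounting} holds with equality. Acceptance pays
\[
u_\eta(Y)\equiv(Y-y_0)\,\frac{1+t^A}{1+t^A+\eta(Y-y_0)},
\]
and the offer pays $q[u_\eta(Y)+\beta]$. As $\eta\to0$, the increasing functions $u_\eta$ converge pointwise to $Y-y_0$ and are uniformly bounded below. Whether or not rejection is allowed, the principal accepts exactly when $u_\eta(Y)\ge q\beta/(1-q)$. Writing $z\equiv y_0+q\beta/(1-q)$, we obtain
\[
A\to\frac1{1+z},\qquad D\to\alpha\,\frac{z-y_0}{1+z}.
\]

For (a), allow rejection and set $\beta=y_0$, so that $qz=z-y_0$. At each $Y>0$, the offer beats rejection once $\eta$ is small. Thus $Q\to qz/(1+z)>0$ and $D/Q\to\alpha$. If $\kappa>\alpha$, then $W>W^0$ for small $\eta$. The offer is strictly better than both other actions near $Y=y_0$, so $\Pi>\Pi^0$.

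For (b), prohibit rejection. Then $Q=q(1-A)$, so
\[
\frac DQ\to\frac{\alpha(z-y_0)}{qz}.
\]
By bounded convergence,
\[
\frac{\Pi-\Pi^0}{\rho}=\E\big[q\beta-(1-q)u_\eta(Y)\big]^+-\E\big[-u_\eta(Y)\big]^+\to(1-q)J(z)-J(y_0).
\]
Any pair $z>y_0$ and $q\in(0,1)$ can be obtained by choosing $\beta$. The limiting profit difference is positive if $q<q^*(z)\equiv1-J(y_0)/J(z)$. Moreover,
\[
\lim_{z\downarrow y_0}\frac{\alpha(z-y_0)}{q^*(z)\,z}=\frac{\alpha J(y_0)}{y_0J'(y_0)}=\psi(\alpha).
\]
If $\kappa>\psi(\alpha)$, choose $z$ close to $y_0$, then $q$ slightly below $q^*(z)$, and then $\eta$ small. This gives $D<\kappa Q$ and $\Pi>\Pi^0$.

Finally, suppose $\kappa\le1/2$. In the Olckers--Walsh model, take $\underline r=\bar r=1$, $\delta=\beta\rho$, $\bar\varepsilon=2\kappa v/q$, and $K_H(r)=K_L(r)=(1-2\kappa)v+r-1$. By \eqref{eq:ow}, this yields the offer above. We have $K_L(1)<v$, and $\delta\to0$ as $\eta\to0$. Both of their assumptions therefore hold for small $\eta$.
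\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
The constraint does not affect the choice among offers, so the principal makes a best offer almost everywhere that she does not accept. By \eqref{eq:line}, her gain from doing so, relative to acceptance, is
\[
\Gamma(p)\equiv a_H\max_{\omega\in\Omega}\big[(1-p)c(\omega)-p\,d(\omega)\big].
\]
The hypotheses give $c(\omega)>0$ and $d(\omega)\ge0$. Each term is strictly decreasing in $p$ and the maximum is attained, so $\Gamma$ is strictly decreasing. Let $\gamma$ be its value at the posterior with odds $t^A$. Rejection is available, so $\gamma\ge0$.

The principal chooses the event $E$ on which she does not accept outright. She maximizes $\E[\Gamma\ind_E]$ subject to $\Pr(E)\le1-\alpha$. Let $E^*\equiv\{t<t^A\}$. For every feasible $E$,
\[
\E\big[\Gamma(\ind_{E^*}-\ind_E)\big]=\E\big[(\Gamma-\gamma)(\ind_{E^*}-\ind_E)\big]+\gamma\big[1-\alpha-\Pr(E)\big].
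\]
Both terms are nonnegative, and the first is positive unless $E=E^*$ almost surely. Thus $E^*$ is the unique optimum up to null sets. On $E^*$ we have $\Gamma>0$, so her offers there are also optimal without the constraint.

Applicants with $t\ge t^A$ receive $v$, and the others receive $B_\theta\ge0$. The no-recourse rule is feasible, so $\Pi\ge\Pi^0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unknown}]
Write $a$ for $a_H$; this proof does not use $0<\alpha<1$. The net profit from a fixed rule is affine in $a$. Its slope is the probability that the applicant has type $H$ and is accepted. Maximized net profit $\Pi^*(a)$ is therefore convex and Lipschitz. Wherever it is differentiable, its derivative is the slope for the chosen rule. The same is true of $\Pi^0(a)$.

Let $G\equiv\Pi^*-\Pi^0$, and let $Q_H(a)$ be the probability that the applicant has type $H$ and is accepted through an offer. The chosen rule preserves every benchmark acceptance, so $G'(a)\ge Q_H(a)\ge0$ for almost every $a$. In particular, $G$ is nondecreasing.

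Rejecting everyone earns zero, so $G(a)\ge-\Pi^0(a)\ge-a$. Letting $a\to0$ shows that $G\ge0$ everywhere.

For an upper bound, let $\bar g$ bound $g_H$ and $g_L$ on the regime. The chosen rule differs from the benchmark only where $t<a_L/a$. There the benchmark earns zero, and any action earns at most $pa+\bar g\le a_L+\bar g$. Fines are nonnegative, so
\[
G(a)\le(a_L+\bar g)F(a_L/a)\to0\qquad\text{as }a\to\infty .
\]
Hence $G$ is identically zero, and $Q_H(a)=0$ for almost every $a$. Since $p>0$ and $q_L\le q_H$, this implies $Q=0$.
\end{proof}

\section{Additional results}

\subsection{Scores with regular odds}\label{app:regular}

\begin{proposition}[Sufficient conditions for regularity]\label{prop:regular}
Assumption~\ref{ass:regular} holds in each of the following cases.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The posterior has a log-concave density on $(0,1)$.
\item Given the type, the score is normal with a common variance, and the two means differ by $\sigma$ standard deviations, where $0<\sigma^2\le4/3$. The prior is any number in $(0,1)$.
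\end{enumerate}
\end{proposition}

In case (b), the area under the ROC curve is $\Phi(\sigma/\sqrt2)$, where $\Phi$ is the standard normal distribution function. The condition allows any value up to $\Phi(\sqrt{2/3})>0.79$.

\begin{proof}
For (a), let $f$ be the density of the posterior and $\widetilde S$ its survival function. Since $dp/dt=(1-p)^2$, the derivative of $1/S$ on the interior of the support is
\[
h(p)\equiv\frac{f(p)(1-p)^2}{\widetilde S(p)^2}.
\]
Below the support, $1/S$ is constant. It therefore suffices to show that $h$ is nondecreasing.

The function $\ln h$ is locally Lipschitz on the interior of the support. At a point where $\ln f$ is differentiable, let $u\equiv(1-p)(\ln f)'(p)$. Bounding $\ln f$ by its tangent gives $\widetilde S(p)\le f(p)(1-p)(e^u-1)/u$. Hence
\[
(1-p)(\ln h)'(p)=u-2+\frac{2(1-p)f(p)}{\widetilde S(p)}\ge u-2+\frac{2u}{e^u-1}=u\coth\frac u2-2\ge0,
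\]
with the expressions read as limits at $u=0$.

For (b), let $f$ and $\widetilde S$ now be the density and survival function of $\ell\equiv\ln t$. Given type $L$, the variable $\ell$ has a normal density $f_L$ with variance $\sigma^2$. By Bayes' rule, $f(\ell)$ is proportional to $f_L(\ell)(1+e^\ell)$. Thus
\[
(\ln f)''=-\frac1{\sigma^2}+p(1-p)\le-\frac34+\frac14=-\frac12 .
\]
The derivative of $1/S$ with respect to the odds is $f(\ell)e^{-\ell}/\widetilde S(\ell)^2$. With $u\equiv-(\ln f)'(\ell)$, it is nondecreasing provided that $(1+u)\widetilde S(\ell)/f(\ell)\le2$. This is immediate for $u\le-1$. For $u>-1$, the curvature bound gives
\[
\frac{\widetilde S(\ell)}{f(\ell)}\le\int_0^\infty e^{-ux-x^2/4}\,dx=2e^{u^2}\int_u^\infty e^{-s^2}\,ds .
\]
It remains to show that $e^{-u^2}/(1+u)-\int_u^\infty e^{-s^2}ds\ge0$ for $u>-1$. This function tends to zero at infinity, and its derivative is $-u^2e^{-u^2}/(1+u)^2\le0$.
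\end{proof}

\subsection{Voluntary recourse without regularity}\label{app:irregular}

For an arbitrary score distribution, the best that voluntary recourse can do for applicants reduces to a problem in two variables.

\begin{proposition}[Highest attainable welfare]\label{prop:irregular}
For any atomless distribution of odds with $0<\alpha<1$, the supremum of $W/v$ over voluntary regimes with retention at most $\kappa$ equals
\[
w^*\equiv\sup_{0\le t_1<t^A<t_2}\left\{S(t_2)+\kappa\,\frac{t_2-t^A}{t_2-t_1}\big[S(t_1)-S(t_2)\big]\right\}.
\]
\end{proposition}

\begin{proof}
The offer \eqref{eq:tent} attains the expression in braces, so only the upper bound needs proof. Letting $t_2\downarrow t^A$ shows that $w^*\ge\alpha$. Setting $t_1=0$ and letting $t_2\to\infty$ shows that $w^*\ge\kappa$, which covers every regime with $A=0$.

If $A>0$, take $T$ from Proposition~\ref{prop:lottery} and let $T'\equiv Tt^A/\E T$. Then $T'\le T$ and $\E T'=t^A$, so
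\[
\frac Wv\le(1-\kappa)A+\kappa(A+Q)\le(1-\kappa)S(\bar t)+\kappa\,\E S(T').
\]
The point $(t^A,\E S(T'))$ lies in the convex hull of the graph of $S$ over $[0,\bar t\,]$, which is a compact planar set. The highest point of this hull above $t^A$ is on its boundary, so it is a convex combination of at most two points of the graph. If it is $(t^A,\alpha)$, then $W/v\le\alpha$. Otherwise there are $t_1<t^A<t_2\le\bar t$ with $\E S(T')\le xS(t_1)+(1-x)S(t_2)$, where $x$ is defined in \eqref{eq:tent}. Since $S(\bar t)\le S(t_2)$, we obtain $W/v\le w^*$.
\end{proof}

Voluntary recourse can thus benefit applicants in a given market exactly when $w^*>\alpha$. With regular odds, \eqref{eq:main} gives $W/v\le(1-Q)\alpha+Q\kappa$, so $w^*=\max\{\alpha,\kappa\}$. By contrast, if no applicant has odds in some interval just above $t^A$, then $w^*>\alpha$ for every $\kappa$. Some restriction on the scores is therefore needed for our negative results.

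\subsection{More than two types}

The displacement bounds also hold when hidden characteristics are arbitrary but independent of the score. Suppose an applicant is worth $m+\xi$ to the principal. She observes $m$, which is atomless and bounded below. The residual $\xi$ has mean zero. The residual, the applicant's costs, and the productivity of recourse may have any joint distribution that is independent of $m$.

Outright acceptance then pays $m$. An offer leads to acceptance with some probability $q$ and pays $qm+\gamma$, where $q$ and $\gamma\in\mathbb R$ do not depend on $m$. A regime is again a compact set of offers. No cost ordering is imposed.

Choose a constant $t^A>0$ such that $t\equiv m+t^A$ is positive. The gain from an offer over acceptance is $c-td$, with $d=1-q\in[0,1]$ and $c=\gamma+(1-q)t^A$. The proof of Proposition~\ref{prop:lottery} used $c\ge0$ only to show that $d\ge0$. Apart from the strictness claim, it therefore applies with the factor $a_H(1-p)$ replaced by $1$. The proofs of \eqref{eq:main} and of Proposition~\ref{prop:mandate} then go through with $w\equiv1$. Hence, if $t$ satisfies Assumption~\ref{ass:regular} and $\alpha=\Pr(m\ge0)\in(0,1)$, every voluntary regime has $D\ge\alpha Q$, and every regime with $\Pi\ge\Pi^0$ has $D\ge\psi(\alpha)Q$.

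\end{document}
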